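# Almost-Linear-Time Aggregation for Markov-Decision Processes with Few Controllable State–Action Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time aggregation replaces a Markov-decision process (MDP) by a smaller one on its controllable states, but forming the smaller process directly takes one large linear solve per controllable state. This note shows that the multiplicative cost can be avoided. Suppose the MDP has $M$ nonzero transition probabilities, costs in $[0,1]$, discount factor $\gamma$, and $m$ state–action pairs at controllable states. For every fixed $\alpha>0$, a randomized algorithm finds an $\epsilon$-optimal policy in $O((M+m^{12})Z^{\alpha})$ arithmetic operations, where $Z=M/((1-\gamma)\epsilon)$. The uncontrolled chain need not be reversible or rapidly mixing. A corresponding bound holds for the average cost when the optimality equation has a solution whose span has a known bound. The main step estimates the joint law of the entry and exit points of an absorbing chain, entrywise to accuracy $\delta$, in $O((M+\delta^{-2})Z^\alpha)$ operations, provided that $M$, $1/\delta$ and the mean absorption times are polynomial in $Z$.**

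***Index Terms*—Computational complexity, extrapolation, Markov-decision processes (MDPs), Schur complement, sparsification, time aggregation.**

## I. INTRODUCTION

In many Markov-decision processes (MDPs), decisions are made at only a few states of a very large chain. Time aggregation [1] observes the process at those $k$ states and thereby produces a small MDP. The small MDP can be solved by policy iteration [1], by value iteration for fractional costs [3], or by the incremental value iteration of Sun, Zhao, and Luh [2]. The hope behind these methods is that uncontrollable states should add little to the cost of optimization. However, the aggregated transition matrix must first be obtained, and it contains the inverse of the uncontrolled block. Even with nearly linear solvers [5]–[8], computing it column by column takes about $kM$ operations for a model with $M$ nonzero transition probabilities.

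Other approaches also lose a polynomial factor. The cost of simulation grows with the length of the uncontrolled segments. Value iteration and its variance-reduced versions [12], [13] depend polynomially on the horizon. The interior-point method of [11] solves a number of large linear systems that grows as the square root of the number of states. For general chains, the aggregated matrix can be approximated to accuracy $\delta$ by randomized elimination [7], [9], but the known bounds multiply the number of states by a power of $1/\delta$. The closest result is that of Li and Schild [10], who remove this factor for reversible chains. Their method rests on random spanning trees of undirected graphs and does not address control.

This note shows that uncontrollable states cost little more than the time needed to read them. Let $m$ be the number of state–action pairs at controllable states. If $m\le M^{1/12}$, and the horizon and inverse accuracy are polynomial in $M$, then the MDP is solved with high probability in $O(M^{1+\alpha})$ arithmetic operations for every fixed $\alpha>0$. To our knowledge, no such bound was known for general uncontrolled chains when $k$ is a power of $M$.

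There are two obstacles. First, a randomly sparsified chain has biased exit probabilities, because a trajectory meets the same sampled transitions repeatedly. We cancel this bias to high order by combining a constant number of sparsified chains with signed coefficients. Second, an optimal policy may depend on transitions that are far rarer than the available accuracy. We show that, at each stage of an incremental optimization, a transition matters only relative to the flow across the cuts that it crosses.

Several ingredients are borrowed. Alternating between powering a chain and sparsifying it on expanders comes from [6], and sampling a walk outward from one of its edges comes from [15]. Importance scores adapted to a subspace appear in [10], and their estimation by random projection in [16]. The signed combinations are Richardson extrapolation and the generalized jackknife [17]. Correcting an approximate model by exact residuals is used in [12], [14], and analytic centers in [22].

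Section II reviews time aggregation and derives a perturbation formula. Section III estimates the aggregated transitions, and Section IV uses these estimates to solve the MDP.

## II. THE TIME AGGREGATION APPROACH

### A. Standard MDPs and Time-Aggregated MDPs

Consider a finite MDP with states $\mathcal S_1\cup\mathcal S_2$, where each state in $\mathcal S_2$ has a single action and $k=|\mathcal S_1|\ge1$. Let $\mathcal A$ be the set of state–action pairs whose state lies in $\mathcal S_1$, let $m=|\mathcal A|$, and let $i_a$ be the state of the pair $a$. The input lists the $M$ nonzero transition probabilities and the one-step costs, which lie in $[0,1]$.

We first treat the discounted cost, with factor $\gamma<1$ and horizon $H=1/(1-\gamma)$. A policy is *$\epsilon$-optimal* if its cost exceeds the optimum by at most $\epsilon$ from every state.

Represent discounting by a terminal state $0$, entered with probability $1-\gamma$ at each step. A *segment* starts with a pair $a$ and ends at the next visit to $\mathcal S_1\cup\{0\}$. Let $c(a)$ be its expected cost and $q(a,j)$ the probability that it ends at $j$. Then $0\le c(a)\le H$ and $q(a,0)\ge1/H$. For $v\in\mathbb R^{\mathcal S_1}$, with the convention $v_0=0$, define the slack

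$$s_a(v)=c(a)+\sum_j q(a,j)(v_j-v_{i_a}). \tag{1}$$

The restriction $v^*$ of the optimal cost to $\mathcal S_1$ satisfies $0\le v^*\le H$ and $\min_{a:i_a=i}s_a(v^*)=0$ for every $i$. Any $v$ whose slacks are all nonnegative satisfies $v\le v^*$ [4].

Time is counted in arithmetic operations on real numbers, including rounding and drawing uniform random numbers. We use a size parameter $Z$ and a fixed $\alpha\in(0,1)$. Constants may depend on $\alpha$, and $Z$ may be assumed larger than any such constant. A quantity is *polynomially bounded* if it lies between $Z^{-O(1)}$ and $Z^{O(1)}$. The notation $\tilde O$ hides powers of $\log Z$. *With high probability* means with failure probability at most $Z^{-c}$ for any prescribed constant $c$.

Three published results are used.

**(P1) Linear systems** [5], [7], [8]. Let $Q$ be substochastic, with dimension and number of nonzero entries at most $\mu\le Z^{O(1)}$, and let $\|(I-Q)^{-1}\|_\infty\le Z^{O(1)}$. A system with matrix $I-Q$ or its transpose and right-hand side $b$ can be solved with error $Z^{-c}\|b\|_\infty$, for any constant $c$, in time $\tilde O(\mu)$ with high probability.

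**(P2) Expander decomposition** [18]. Fix $\alpha'>0$. The vertices of a simple undirected graph with $\mu$ edges can be partitioned deterministically in time $O(\mu^{1+\alpha'})$ so that at most half of the edges join different parts, and every part induces a graph of conductance at least $(\log 2\mu)^{-O(1)}$.

**(P3) Bernstein's inequality** [19]. Let $Y_t$ be independent random matrices of dimension $Z^{O(1)}$. Suppose $\|Y_t\|\le\sigma$, and suppose both $\sum_tE\,Y_tY_t^T$ and $\sum_tE\,Y_t^TY_t$ have norm at most $\sigma^2$. Then $\|\sum_t(Y_t-EY_t)\|=O(\sigma\log Z)$ with high probability.

### B. Properties of Aggregated Flows

A *circulation* is a nonnegative matrix $F$ on a vertex set $V$ whose row sums equal its column sums. The row sum $D(u)$ is the *throughput* of $u$, and the sum of all entries is the *mass*. The *forward* and *backward* chains move from $u$ to $v$ with probabilities $F(u,v)/D(u)$ and $F(v,u)/D(u)$, respectively.

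For any square matrix $F$, put $L(F)=\operatorname{diag}(F\mathbf1)-F$. For an edge $e=(u,v)$, put $\nabla_ex=x_u-x_v$. A circulation defines the seminorm

$$\|x\|_F^2=x^TL(F)x=\tfrac12\sum_eF(e)(\nabla_ex)^2 .$$

Fix a set $K\subset V$ of *terminals* and call the other vertices *interior*. A circulation is *regular* if the terminal throughputs sum to at most $1$ and every interior vertex has a path to $K$. An *excursion* is a walk $(u_0,\dots,u_l)$ with both ends in $K$ and all inner vertices interior. Its weight is

$$F(u_0,u_1)\prod_{t=1}^{l-1}\frac{F(u_t,u_{t+1})}{D(u_t)}.$$

The *aggregated flow* $\Phi_F(a,b)$ is the total weight of the excursions from $a$ to $b$. Only entries with $a\ne b$ are needed, so loops of $F$ may be deleted at any time.

Let $F$ be regular and $L=L(F)$. Let $G$ be the inverse of the interior block of $L$, padded with zeros. For $a\in K$, let $x^a$ and $y^a$ equal the indicator of $a$ on $K$ and be harmonic on the interior for the backward and forward chains, respectively. The Schur complement of $L$ onto $K$ has entries $(x^a)^TLy^b$, which equal $-\Phi_F(a,b)$ for $a\ne b$. Its diagonal entries give

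$$\|x^a\|_F^2=\|y^a\|_F^2=(x^a)^TLy^a\le D(a). \tag{2}$$

A matrix $E$ is *$\theta$-small for $F$* if $|x^TEy|\le\theta\|x\|_F\|y\|_F$ for all $x,y$.

*Lemma 1:* Let $F$ be regular.

a) If $E$ is $\theta$-small, then $\|GEz\|_F\le\theta\|z\|_F$ for every $z$.

b) If $\tilde F$ is a circulation on $V$ and $E=L(\tilde F)-L$ is $\theta$-small with $\theta\le1/2$, then for $a\neq b$

$$\Phi_{\tilde F}(a,b)=\Phi_F(a,b)+\sum_{j\ge1}(-1)^j(x^a)^TE(GE)^{j-1}y^b. \tag{3}$$

The $j$th term has absolute value at most $\theta^j$.

c) Suppose the mass is at most $h$, and every interior vertex is joined to $K$ by edges of weight at least $\zeta$. Then both chains reach $K$ in mean time at most $2|V|h/\zeta$.

*Proof:*

a) The vector $z'=GEz$ vanishes on $K$, and $Lz'=Ez$ on the interior. Hence $\|z'\|_F^2=z'^TEz\le\theta\|z'\|_F\|z\|_F$.

b) Replace the terminal basis vectors by the $x^a$ on the left and by the $y^b$ on the right. These block triangular changes preserve Schur complements. The Schur complement of $L+E$ therefore has entries

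$$(x^a)^T(L+E)y^b-(x^a)^TE\tilde GEy^b,$$

where $\tilde G$ is the padded inverse of its interior block. The seminorm is a norm on vectors vanishing on $K$, so a) gives $\tilde G=\sum_{j\ge0}(-GE)^jG$. This proves (3). The bound on the terms follows from a) and (2).

c) From any starting point, either chain visits an interior vertex $u$ at most $D(u)G_{uu}$ times on average. Let $z$ be column $u$ of $G$, so that $\|z\|_F^2=z_u=G_{uu}$. The Cauchy–Schwarz inequality along a path from $u$ to $K$ gives $z_u^2\le2|V|\|z\|_F^2/\zeta$. Thus $G_{uu}\le2|V|/\zeta$, and summing over $u$ proves the claim. □

The next lemma supplies the signed coefficients. For a positive integer $r$, an index $1\le i\le r$, and a nonempty set $U\subset\{1,\dots,r\}$, let

$$\beta_i=(-1)^{i-1}\binom ri,\qquad \kappa_U=\frac{(-1)^{r-|U|}|U|^r}{r!}.$$

*Lemma 2:*

a) Let $\varphi(\lambda)=\sum_j\varphi_j\lambda^j$, with $|\varphi_j|\le C^j$ for $j\ge1$. If $0<rC\lambda_0\le1/2$, then

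$$\Big|\sum_i\beta_i\varphi(i\lambda_0)-\varphi(0)\Big|\le2^{r+1}(rC\lambda_0)^r.$$

b) We have $\sum_U\kappa_U=1$. Let $E_U$ be the average of the $E_t$ over $t\in U$, and let $f$ be a $j$-linear form with $1\le j\le r$. Then $\sum_U\kappa_Uf(E_U,\dots,E_U)$ is the average of $f(E_{t_1},\dots,E_{t_j})$ over tuples of *distinct* indices.

*Proof:*

a) The $r$th finite difference annihilates the terms of degree below $r$. The remaining terms are bounded by a geometric series.

b) A tuple with $l$ distinct indices has coefficient

$$\frac1{r!}\sum_{s=l}^r(-1)^{r-s}\binom{r-l}{s-l}s^{r-j}.$$

The sum is an $(r-l)$th difference of $s^{r-j}$. It vanishes for $l<j$ and equals $(r-j)!$ for $l=j$. The case $l=j=0$ gives $\sum_U\kappa_U=1$. □

## III. AN EXTRAPOLATION APPROACH TO AGGREGATION

This section estimates $\Phi_F$ to a polynomially bounded accuracy $\delta\le1$. Set $\tau=\lceil Z^{\alpha/13}\rceil$, and choose a constant $r$ with $\tau^r\ge Z/\delta$. The internal accuracy $\delta_0$ is a small constant multiple of $\delta$, fixed in the proof of Theorem 1.

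In Sections III-A to III-C, $F$ is a regular circulation without loops. It has $N$ vertices, $\mu$ edges and mass at most $h$, where $h>\tau$. These numbers and the nonzero entries of $F$ are polynomially bounded. The goal is to express $\Phi_F$ through a constant number of sparse circulations of much smaller mass.

For a walk $\omega=(u_0,\dots,u_l)$, let the matrix $[\omega]$ count its edges, and let $\langle\omega\rangle$ have a single $1$ at position $(u_0,u_l)$. Sums along walks count multiplicities. Put $|x|_\omega=\sum_{e\in\omega}|\nabla_ex|$. Telescoping gives

$$\big|x^TL(\langle\omega\rangle-[\omega])y\big|=\Big|\sum_{(u,v)\in\omega}(x_{u_0}-x_u)(y_u-y_v)\Big|\le|x|_\omega|y|_\omega. \tag{4}$$

### A. Shortening the Excursions

Choose a period $\ell$, equal to $1$ with probability $1/\tau$ and to $\tau$ otherwise. Choose a uniform residue modulo $\ell$, and cut every excursion at the inner positions with that residue. Let $\nu(\omega)$ be the expected number of resulting fragments equal to $\omega$, summed over excursions with their weights. Fragments have at most $\tau$ edges, and their inner vertices are interior. Define

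$$F'=\sum_\omega\nu(\omega)\langle\omega\rangle .$$

*Lemma 3:*

a) We have $\sum_\omega\nu(\omega)[\omega]=F$. After $\tilde O(\mu+N)$ preprocessing, given an edge $e$, one can draw $\omega$ with probability $\nu(\omega)[\omega](e)/F(e)$ in time $\tilde O(\tau)$.

b) The matrix $F'$ is a regular circulation with the same terminal throughputs as $F$. Its mass is at most $3h/\tau$, and $F'\ge F/\tau$.

c) We have $\Phi_{F'}=\Phi_F$.

*Proof:*

a) The weight of an excursion with a marked occurrence of $e=(u,v)$ is a product of three factors. They are $F(e)$, the probability of a backward path from $u$ to $K$, and the probability of a forward path from $v$ to $K$. Both chains reach $K$ almost surely, so these weights sum to $F(e)$. Each occurrence of $e$ belongs to exactly one fragment, which proves the identity.

To draw that fragment, choose $\ell$ and then a uniform $o\in\{0,\dots,\ell-1\}$. Run the backward chain from $u$ for $o$ steps and the forward chain from $v$ for $\ell-1-o$ steps, stopping either run on reaching $K$.

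b) Every cut ends one fragment and starts another. Hence $F'$ is a circulation with unchanged terminal throughputs. An inner position is cut with probability at most $2/\tau$, so the mass is at most $1+2h/\tau\le3h/\tau$. The case $\ell=1$ gives $F'\ge F/\tau$, and regularity follows.

c) Given its first vertex, a fragment is a run of the forward chain. It is stopped after an independent, bounded, positive number of steps, or earlier on reaching $K$. By optional stopping, $y^b$ is harmonic for $F'$ on the interior. For the same reason, $\sum_vF'(a,v)y^b_v=\sum_vF(a,v)y^b_v$ for $a\in K$. The two sides are $\Phi_{F'}(a,b)$ and $\Phi_F(a,b)$. □

### B. Adding Hubs

The matrix $F'$ may be dense, and sampling it would destroy flow conservation. We therefore add a sparse circulation that can absorb the sampling imbalances.

Classify the edges of $F$ by weight, within factors of two, and by orientation relative to a fixed order of the vertices. Apply (P2) to each class, and repeat on the edges left between parts. This gives $F=\sum_pF_p$, where each *piece* $F_p$ has conductance $1/\tilde O(1)$ as a weighted undirected graph. Each vertex meets $O(\log^2Z)$ pieces.

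Give each piece a new interior vertex, its *hub*. Replace every edge $(u,v)$ of the piece by two edges, from $u$ to the hub and from the hub to $v$, and add up the weights of parallel edges. Call the resulting circulation $B$ and its edges *spokes*. There are $\tilde O(N)$ spokes, and $B$ has mass at most $2h$.

Let $\bar\omega$ be the walk $\omega$ with these replacements. By Lemma 3a),

$$B=\sum_\omega\nu(\omega)[\bar\omega]. \tag{5}$$

For $0<\lambda<1$, define the regular circulation

$$F_\lambda=(1-\lambda)F'+\lambda B=B+(1-\lambda)\sum_\omega\nu(\omega)\big(\langle\omega\rangle-[\bar\omega]\big). \tag{6}$$

*Lemma 4:* With $\lambda_i=i\tau^{-3}$, we have for $a\neq b$

$$\sum_{i=1}^r\beta_i\Phi_{F_{\lambda_i}}(a,b)=\Phi_F(a,b)+O(\tau^{-r}).$$

*Proof:* Eliminating the hubs does not change the aggregated flow. It turns $F_\lambda$ into $(1-\lambda)F'+\lambda F^\circ$, where

$$F^\circ=\sum_pF_p^\circ,\qquad F_p^\circ=\frac{F_p\mathbf 1\mathbf 1^TF_p}{\mathbf1^TF_p\mathbf1}.$$

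The matrix $L(F_p^\circ)-L(F_p)=F_p-F_p^\circ$ annihilates constants on both sides. Let $\deg_p$ denote the undirected weighted degree in the piece. By the Cauchy–Schwarz inequality, for all constants $c,c'$,

$$|x^T(F_p-F_p^\circ)y|\le2\Big(\sum_u\deg_p(u)(x_u-c)^2\Big)^{1/2}\Big(\sum_u\deg_p(u)(y_u-c')^2\Big)^{1/2}.$$

For the best $c$, Cheeger's inequality bounds the first sum by $\tilde O(1)\sum_eF_p(e)(\nabla_ex)^2$. The second sum is bounded in the same way. Summing over pieces shows that $L(F^\circ)-L(F)$ is $\tilde O(1)$-small for $F$.

Lemma 3a) gives $\sum_\omega\nu(\omega)|x|_\omega^2\le2\tau\|x\|_F^2$. Thus, by (4), $L(F')-L(F)$ is $2\tau$-small for $F$. Since $\|x\|_F^2\le\tau\|x\|_{F'}^2$, the matrix $L(F^\circ)-L(F')$ is $3\tau^2$-small for $F'$.

By Lemma 1b), $\Phi_{F_\lambda}(a,b)$ is a power series in $\lambda$ whose $j$th coefficient is at most $(3\tau^2)^j$ in absolute value. Its constant term is $\Phi_{F'}(a,b)=\Phi_F(a,b)$. Lemma 2a) completes the proof. □

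### C. Sampling

Fix $\lambda\in\{\lambda_1,\dots,\lambda_r\}$. In this subsection, $\|\cdot\|$, $x^a$, $y^b$ and $G$ refer to $F_\lambda$. Let $g$ range over spokes, and put

$$\mathcal E(x)=\sum_gB(g)(\nabla_gx)^2\le\frac2\lambda\|x\|^2\le2\tau^3\|x\|^2. \tag{7}$$

We first compute scores $t_g$ that satisfy, with high probability,

$$\sum_{a\in K}(\nabla_gx^a)^2\le t_g\le12\sum_{a\in K}(\nabla_gx^a)^2+\frac1h. \tag{8}$$

By the Johnson–Lindenstrauss lemma with random signs [20], it suffices to compute $O(\log Z)$ vectors $\sum_a\pm x^a$ with sufficiently small, polynomially bounded error. Each is a harmonic extension for the backward chain of $F_\lambda$.

From an interior vertex of $F$, one step of that chain is a move to a hub, one backward step of $F$, or $\tau$ backward steps of $F$ stopped at $K$. Adding a step counter therefore represents it by an explicit chain with $O(\tau\mu)$ transitions. Its mean absorption times are polynomially bounded by Lemma 1c). Hence (P1) gives the scores in time $\tilde O(\tau(\mu+N))$.

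Now set

$$n_g=\big\lceil\tau^{11}+\tau^6B(g)t_g/\delta_0^2\big\rceil,\qquad\rho_g=\frac{n_g}{B(g)},\qquad\rho(\omega)=\sum_{g\in\bar\omega}\rho_g .$$

For each spoke $g$, make $n_g$ independent draws. In one draw, choose an edge $e$ that uses $g$ with probability $F(e)/B(g)$, and then choose $\omega$ by Lemma 3a). The expected total number of times that $\omega$ is drawn is $\nu(\omega)\rho(\omega)$. By (6), the matrix

$$X=B+(1-\lambda)\sum_{\text{draws }\omega}\frac{\langle\omega\rangle-[\bar\omega]}{\rho(\omega)} \tag{9}$$

has expectation $F_\lambda$.

*Lemma 5:* Assume (8), and let $E=L(X)-L(F_\lambda)$. Each of the following holds with high probability.

a) The matrix $X$ is a regular circulation of mass at most $9h/\tau$. It has $\tilde O(N)$ vertices and $\tilde O(\tau^{11}(N+\delta^{-2}))$ nonzero entries, all polynomially bounded.

b) The matrix $E$ is $(1/\tau)$-small for $F_\lambda$.

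c) For a given vector $z$ and terminal $a$, we have $|(x^a)^TEz|\le\delta_0\|z\|$.

*Proof:*

a) Each matrix $\langle\omega\rangle-[\bar\omega]$ has equal row and column sums, and these vanish at terminals. Thus $X$ conserves flow and has the same terminal throughputs as $F$.

Consider the load $\sum_{\text{draws}}[\bar\omega](g)/\rho(\omega)$ on a spoke $g$. It has mean $B(g)$ by (5), and its independent terms are at most $1/\rho_g\le B(g)/\tau^{11}$. By Chernoff's bound, it lies in $(1\pm\lambda/2)B(g)$ with high probability. Therefore

$$\tfrac12\lambda B(g)\le X(g)\le\tfrac32\lambda B(g)$$

for every spoke. It follows that $X$ is nonnegative and regular.

The sum $\sum_{\text{draws}}1/\rho(\omega)$ has mean at most $3h/\tau$ and terms at most $h/\tau^{11}$. It is therefore at most $6h/\tau$ with high probability. The spokes add at most $3\lambda h\le3h/\tau$ to the mass.

By (2) and (7), $\sum_a\mathcal E(x^a)\le2\tau^3$. Together with (8), this gives

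$$\sum_gn_g=\tilde O(\tau^{11}N)+O(\tau^9\delta_0^{-2}).$$

Finally, all $\rho_g$ are polynomially bounded, and hence so are the nonzero entries of $X$.

b) A walk $\bar\omega$ has at most $2\tau$ edges. Moreover,

$$(\nabla_gx)^2\le\frac{\mathcal E(x)}{B(g)}\le\tau^{-11}\rho_g\,\mathcal E(x).$$

The Cauchy–Schwarz inequality and (5) give

$$|x|_{\bar\omega}^2\le2\tau^{-10}\rho(\omega)\mathcal E(x),\qquad\sum_\omega\nu(\omega)|x|_{\bar\omega}^2\le2\tau\mathcal E(x). \tag{10}$$

For each draw, let $Y=L(\langle\omega\rangle-[\bar\omega])/\rho(\omega)$. Then $E=(1-\lambda)\sum(Y-EY)$, and (4) applied to $\bar\omega$ gives

$$|x^TYy|\le|x|_{\bar\omega}|y|_{\bar\omega}/\rho(\omega).$$

Regard $Y$ as a bilinear form on the Euclidean space defined by $\mathcal E$, after factoring out the null space of $\mathcal E$. By (10), its norm is at most $2\tau^{-10}$. For $\mathcal E(y)=1$,

$$\sum_{\text{draws}}E\sup_{\mathcal E(x)=1}(x^TYy)^2\le\sum_\omega\nu(\omega)\rho(\omega)\,\frac{2\tau^{-10}|y|_{\bar\omega}^2}{\rho(\omega)}\le4\tau^{-9}.$$

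The same bound holds with $x$ and $y$ interchanged. By (P3) and (7), the matrix $E$ is $O(\tau^{-3/2}\log Z)$-small for $F_\lambda$, which proves b).

c) By (8), $(\nabla_gx^a)^2\le\tau^{-6}\delta_0^2\rho_g$. Hence $|x^a|_{\bar\omega}^2\le2\tau^{-5}\delta_0^2\rho(\omega)$. Put $\sigma^2=4\tau^{-4}\delta_0^2\mathcal E(z)$. By (10), the independent numbers $(x^a)^TYz$ are bounded by $\sigma$ in absolute value, and their second moments sum to at most $\sigma^2$. By (P3) and (7),

$$|(x^a)^TEz|=O(\tau^{-1/2}\delta_0\log Z)\|z\|\le\delta_0\|z\|. \qquad\square$$

### D. The Algorithm

**Algorithm 1 (Aggregation by Extrapolation)**

The input is a regular circulation $F$ and a bound $h$ on its mass.

1) Delete the loops. If $h>\tau$, go to step 2). Otherwise, perform $O(\delta_0^{-2}\log Z)$ independent trials. A trial starts an excursion at $a\in K$ with probability $D(a)$ and is empty with the remaining probability. Return the empirical frequencies of the pairs of endpoints.

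2) Construct $B$. For $i=1,\dots,r$, compute the scores for $\lambda_i$ and draw independent samples $X_{i,1},\dots,X_{i,r}$ by (9).

3) For each $i$ and each nonempty $U\subset\{1,\dots,r\}$, let $X_{i,U}$ be the average of the $X_{i,t}$ over $t\in U$. Apply the algorithm to $X_{i,U}$ with mass bound $9h/\tau$, and denote the result by $\hat\Phi_{i,U}$.

4) Return $\sum_{i,U}\beta_i\kappa_U\hat\Phi_{i,U}$.

Matrices are stored as lists of nonzero entries. The algorithm aborts if a sample violates Lemma 5a).

*Theorem 1:* Let $F$ be a regular circulation with at most $M$ vertices and edges. Suppose that $M$, $\delta$, the mass and the nonzero entries of $F$ are polynomially bounded. With high probability, Algorithm 1 has the following properties.

a) It estimates every $\Phi_F(a,b)$ with $a\ne b$ to within $\delta$.

b) It runs in time $O((M+\delta^{-2})Z^\alpha)$.

*Proof:* The mass bound decreases by a factor $\tau/9$ at each level, so the depth $J$ of the recursion is constant. Each call has at most $r2^r$ children. There are thus only constantly many calls. By Lemma 5a), their inputs remain regular and polynomially bounded.

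a) Consider a call that reaches step 2), and fix $i$. Let $E_t=L(X_{i,t})-L(F_{\lambda_i})$. With high probability, every $E_t$ is $(1/\tau)$-small, and hence so is every average of them.

Expand $\Phi_{X_{i,U}}(a,b)$ by (3), and truncate after degree $r$ with error $O(\tau^{-r})$. Lemma 2b) then shows that

$$\sum_U\kappa_U\Phi_{X_{i,U}}(a,b)-\Phi_{F_{\lambda_i}}(a,b)$$

equals $O(\tau^{-r})$ plus a sum of $r$ averages of terms of the form

$$\pm(x^a)^TE_{t_1}z,\qquad z=GE_{t_2}\cdots GE_{t_j}y^b.$$

In each term, the indices $t_1,\dots,t_j$ are distinct. Given the scores, $z$ is therefore independent of $E_{t_1}$, and Lemma 5c) applies conditionally on $z$. Also, $\|z\|\le1$ by Lemma 1a). A union bound shows that all these terms, for all $a$ and $b$, are at most $\delta_0$ in absolute value.

Combining this with Lemma 4 and $\tau^{-r}\le\delta/Z$ gives

$$\Big|\sum_{i,U}\beta_i\kappa_U\Phi_{X_{i,U}}(a,b)-\Phi_F(a,b)\Big|\le C\delta_0 ,$$

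where $C\ge1$ depends only on $r$. In step 1), Hoeffding's inequality bounds every error by $\delta_0$.

Let $\Gamma=\sum_{i,U}|\beta_i\kappa_U|$. The total error is at most $C(J+1)\Gamma^J\delta_0$. Choose $\delta_0$ to make this equal to $\delta$.

b) Every call has $\tilde O(M)$ vertices. The edge bound in Lemma 5a) depends on the number of vertices and not on the previous number of edges. Every call therefore has $\tilde O(\tau^{11}(M+\delta^{-2}))$ edges.

Computing the scores and drawing the walks cost a further factor $\tilde O(\tau)$. The same holds for (P2) if $\alpha'$ is small enough.

A trial in step 1) has expected length at most $h\le\tau$. Restart that step whenever its total length exceeds twice the resulting bound on the expectation. This at most doubles its error probability, and $O(\log Z)$ attempts suffice with high probability.

The total time is $\tilde O(\tau^{12}(M+\delta^{-2}))$, which proves b). □

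The following corollary applies Theorem 1 to an absorbing chain. Its error is relative to the flow into a chosen set of exits, even when those exits are rare.

*Corollary 1:* Consider an absorbing chain with transient states $\mathcal S_2$, transition probabilities $p(u,v)$, and entry distributions $p(a,\cdot)$ for $a\in\mathcal A$. Suppose it has $M$ nonzero probabilities, and let $q(a,j)$ be its absorption probabilities. Let $\mathcal J$ be a set of absorbing states, and let $d_a\ge0$ and $W$ satisfy

$$\sum_a\sum_{j\in\mathcal J}d_aq(a,j)\le W.$$

Assume that $M$, $W$ and $\delta\le1$ are polynomially bounded, and that the $d_a$ and the mean absorption times are at most $Z^{O(1)}$. With high probability, all $d_aq(a,j)$ with $j\in\mathcal J$ can be estimated to within $\delta W$ in time $O((M+\delta^{-2})Z^\alpha)$.

*Proof:* Rescale so that $W=1$. For $u\in\mathcal S_2$, let $\pi_u$ be the expected number of visits under the entry weights $d$, and let $\psi_u$ be the probability of absorption in $\mathcal J$. Use (P1) to compute nonnegative approximations $\tilde\pi$ and $\tilde\psi$ with error $\zeta=Z^{-c}$. Put $\tilde\pi_a=d_a$ for $a\in\mathcal A$ and $\tilde\psi_j=1$ for $j\in\mathcal J$. Define

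$$F(u,v)=\tilde\pi_up(u,v)\tilde\psi_v,\qquad u\in\mathcal A\cup\mathcal S_2,\quad v\in\mathcal S_2\cup\mathcal J,$$

and delete the entries below $\zeta$.

With exact data and no deletions, both the inflow and the outflow at $u\in\mathcal S_2$ would be $\pi_u\psi_u$. The actual inflow, the actual outflow and $\tilde\pi_u\tilde\psi_u$ therefore differ by at most $\zeta Z^{O(1)}$, where the exponent does not depend on $c$. Let $D(u)$ be the largest of these three numbers plus $\zeta$.

Add a vertex $\partial$, with edges that raise the inflow and outflow of each $u\in\mathcal S_2$ to $D(u)$. Balance the vertices of $\mathcal A$ and $\mathcal J$ through $\partial$ as well. Take $K=\mathcal A\cup\mathcal J\cup\{\partial\}$. For large $c$, the circulation $F/4$ is regular.

An excursion from $a$ to $j$ has its original weight multiplied by factors $\tilde\pi_u\tilde\psi_u/D(u)\le1$. Hence $\Phi_F(a,j)\le d_aq(a,j)$. The total outflow from $\mathcal A$ differs from $\sum_{a}\sum_{j\in\mathcal J}d_aq(a,j)$ by at most $\zeta Z^{O(1)}$. At most $\zeta Z^{O(1)}$ of that outflow ends at $\partial$. Thus the nonnegative differences $d_aq(a,j)-\Phi_F(a,j)$ sum to at most $\delta/2$ when $c$ is large enough. Apply Theorem 1 to $F/4$ with accuracy $\delta/8$. □

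## IV. INCREMENTAL OPTIMIZATION

Return to the MDP, and let $Z=MH/\epsilon$ with $0<\epsilon<1$. Corollary 1 will be used with an accuracy that depends only on $m$, although $\epsilon$ and $1/H$ may be much smaller. This is possible because the aggregated model is estimated afresh on each of a sequence of boxes.

Let $w$ have nonnegative slacks, and define

$$P=P(w,R)=\{v:\ s_a(v)\ge0\text{ for all }a,\ \|v-w\|_\infty\le R\}.$$

Each of the $n=m+2k\le3m$ constraints has the form

$$s_e(v)=c_e+\sum_jq(e,j)(v_j-v_{i_e})\ge0.$$

An upper bound on $v_i$ corresponds to a sure transition from $i$ to $0$, and a lower bound to a sure transition from $0$ to $i$. The polytope $P$ is closed under componentwise maxima, and $w-(R/2)\mathbf1$ is an interior point.

Let $\sigma_e=\max_Ps_e$. Weights $d_e$ are *admissible* if

$$1/8\le d_e\sigma_e\le8.$$

A box constraint has $R\le\sigma_e\le2R$ and always receives the weight $1/R$. For $a\in\mathcal A$, the point $w-R\mathbf1$ shows that $\sigma_a\ge R/H$. Below, we always have $\|w\|_\infty=O(H)$ and $\epsilon/(4H)\le R\le8H$. Admissible weights are then polynomially bounded.

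Say that $i_e$ and $j$ are *$W$-linked* if $d_eq(e,j)\ge W$.

*Lemma 6:* Suppose the weights are admissible.

a) Some $v^\circ\in P$ satisfies $s_e(v^\circ)\ge\sigma_e/n$ for every $e$.

b) Let $v\in P$ and $y=v-w$. If $i$ and $j$ are connected by $W$-links, regardless of direction, then $|y_i-y_j|\le8nk/W$.

*Proof:*

a) Let $v^\circ$ maximize $\sum_e\log s_e$ over $P$, and put $d_e^\circ=1/s_e(v^\circ)$. The stationarity conditions say that

$$F^\circ(i,j)=\sum_{e:i_e=i}d_e^\circ q(e,j)$$

conserves flow on $\mathcal S_1$, and hence also at $0$. Consequently, $\sum_ed_e^\circ s_e(v)=n$ for every $v$. On $P$, all terms of this sum are nonnegative, which proves a).

b) Let $\theta<\theta'$ be consecutive values of $y$ lying between $y_i$ and $y_j$, inclusive. Let $T=\{u:y_u\ge\theta'\}$. The circulation $F^\circ$ carries the same flow $\chi$ into and out of $T$. Some $W$-link crosses this cut, and $d_e^\circ\ge1/\sigma_e\ge d_e/8$. Hence $\chi\ge W/8$.

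By flow conservation,

$$\begin{aligned}\chi(\theta'-\theta)&\le\sum_{u\notin T,\,u'\in T}F^\circ(u,u')y_{u'}-\sum_{u\in T,\,u'\notin T}F^\circ(u,u')y_{u'}\\&=\sum_{u\in T}\sum_{u'}F^\circ(u,u')(y_u-y_{u'})\\&=\sum_{e:i_e\in T}d_e^\circ\big(s_e(w)-s_e(v)\big)\le n.\end{aligned}$$

Each gap $\theta'-\theta$ is therefore at most $8n/W$, and there are at most $k$ gaps. □

*Lemma 7:* Given $w$, $R$ and admissible weights, the following can be computed with high probability in time $\tilde O((M+m^{12})Z^{\alpha/2})$.

a) Affine functions $\hat s_e$ with $|\hat s_e-s_e|\le\xi/d_e$ on $P$, where $\xi=1/(200n)$.

b) Weights $d_a'$ with $1/2\le d_a'\sigma_a\le2$ for all $a\in\mathcal A$.

c) A point $w'\in P$ with $w_i'\ge\max_{v\in P}v_i-R/4$ for all $i$.

*Proof:*

a) Put $\delta'=\xi/(24nk(k+1))$. Maintain a partition of $\mathcal S_1\cup\{0\}$ and a threshold $W$. Start with singletons and $W=\max_ed_e$. Call $(e,j)$ *open* if $i_e$ and $j$ belong to different classes. At the start of each round, we maintain the invariant

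$$d_eq(e,j)\le4W\quad\text{for every open }(e,j). \tag{11}$$

In one round, number the classes in binary. For each bit position and each bit value, apply Corollary 1 with exponent $\alpha/2$. The entries are the pairs $a$ whose state has that bit value, and the exits are the states with the opposite value. Box constraints need no estimation.

By (11), the total flow in each application is at most $4n(k+1)W$. The choice

$$\delta=\frac{\delta'}{4n(k+1)}=\Omega(m^{-6})$$

therefore gives an estimate of every open $d_eq(e,j)$ with error at most $\delta'W$.

Merge the classes of $i_e$ and $j$ whenever this estimate is at least $3W/2$. For every pair that ceases to be open, record its current estimate as $\hat F(e,j)$. Pairs that remain open have flow at most $2W$. Halving $W$ thus restores (11).

At the end of a round with threshold $W$, each class is connected by $W$-links. By Lemma 6b), a pair recorded in that round satisfies

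$$|\hat F(e,j)-d_eq(e,j)|\,|y_j-y_{i_e}|\le8nk\delta'$$

for all $y\in P-w$. For each $e$, the recorded pairs therefore contribute a total error of at most $\xi/3$.

Stop when $8(k+1)WR\le\xi/3$, and set the unrecorded $\hat F(e,j)$ to zero. By (11), these contribute at most another $\xi/3$. There are $O(\log Z)$ rounds.

Finally, approximate all $s_a(w)$ by one application of (P1) on $\mathcal S_2$. Denote the approximations by $\tilde s_e(w)$, and set

$$\hat s_e(w+y)=\tilde s_e(w)+d_e^{-1}\sum_j\hat F(e,j)(y_j-y_{i_e}).$$

The remaining error allowance $\xi/(3d_e)$ covers this solve and the rounding of all coefficients to $O(\log Z)$ bits.

b) Define

$$\hat P=\{v:\hat s_e(v)\ge2\xi/d_e\text{ for all }e\}.$$

For $v\in P$, Lemma 6a) shows that the point $\frac78v+\frac18v^\circ$ has slacks at least $1/(64nd_e)\ge3\xi/d_e$. This point therefore lies in $\hat P$. In particular, $v^\circ\in\hat P$.

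On the other hand, no boundary point of $P$ lies in $\hat P$, because one of its slacks is zero. By convexity,

$$\tfrac78P+\tfrac18v^\circ\subset\hat P\subset P. \tag{12}$$

These inclusions persist if the thresholds $2\xi/d_e$ are rounded down slightly to $O(\log Z)$ bits.

Since $\xi/d_a\le\sigma_a/25$, the maximum of $\hat s_a$ over $\hat P$ lies in $[\sigma_a/2,2\sigma_a]$. Take $d_a'$ to be its reciprocal.

c) For each $i$, find a point maximizing $v_i$ over $\hat P$. Let $w'$ be the componentwise maximum of these $k$ points. It belongs to $P$, and (12) gives the required bound.

Parts b) and c) use $m+k$ linear programs with $O(m)$ variables and constraints. They take $\tilde O(m^{7})$ operations in total [21]. Part a) uses $O(\log^2Z)$ applications of Corollary 1, each with $\delta^{-2}=O(m^{12})$. □

The algorithm first enlarges a box on which admissible weights are known. It then shrinks the box around $v^*$.

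**Algorithm 2 (Incremental Optimization with Estimated Transitions)**

1) Set $w=-H\mathbf1$ and $R=1/4$. Estimate every $s_a(w)$ to within $1/10$, and let $d_a$ be the reciprocal of the estimate.

2) While $R<4H$, apply Lemma 7, replace each $d_a$ by $d_a'$, and double $R$.

3) While $R>\epsilon/(2H)$, apply Lemma 7, replace each $d_a$ by $d_a'$ and $w$ by $w'$, and halve $R$.

4) Estimate every $s_a(w)$ to within $R/2$. At each state of $\mathcal S_1$, choose an action with the smallest estimate. Return this policy and $w$.

*Theorem 2:* Fix $\alpha\in(0,1)$. Consider any discounted MDP as in Section II-A, let $0<\epsilon<1$, and put $Z=M/((1-\gamma)\epsilon)$. With probability at least $1-1/Z$, Algorithm 2 has the following properties.

a) The weights are admissible at every application of Lemma 7.

b) The returned policy is $\epsilon$-optimal, and $\|w-v^*\|_\infty\le\epsilon$.

c) The running time is $O((M+m^{12})Z^\alpha)$.

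*Proof:* There are $O(\log Z)$ applications of Lemma 7 and two further linear solves. By a union bound, all succeed with the stated probability.

a) Initially, $s_a(w)=c(a)+Hq(a,0)\ge1$ and $s_a(w)\le\sigma_a\le s_a(w)+1/2$. The initial weights are therefore admissible.

In step 2),

$$P(w,R)\subset P(w,2R)\subset w+2\big(P(w,R)-w\big).$$

Since $s_a(w)\ge0$, doubling $R$ multiplies $\sigma_a$ by a factor in $[1,2]$. The new weights remain admissible by Lemma 7b).

At the start of step 3), we have

$$0\le v^*-w\le(R/2)\mathbf1. \tag{13}$$

Whenever (13) holds, $v^*$ is the greatest element of $P(w,R)$. Lemma 7c) then gives $0\le v^*-w'\le(R/4)\mathbf1$, so (13) is preserved. Comparing the two boxes also gives

$$v^*+\tfrac14\big(P(w,R)-v^*\big)\subset P(w',R/2)\subset P(w,R).$$

Since $s_a(v^*)\ge0$, each $\sigma_a$ is multiplied by a factor in $[1/4,1]$. The new weights are again admissible.

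b) The bound on $w$ follows from (13). By (1) and (13), $|s_a(w)-s_a(v^*)|\le R/2$. Each estimate in step 4) is thus within $R$ of $s_a(v^*)$, and every chosen action satisfies $s_a(v^*)\le2R$.

The excess cost of a policy is the expected sum of these slacks over its segments. The expected number of segments is at most $H$. The excess cost is therefore at most $2RH\le\epsilon$ from every initial state, including those in $\mathcal S_2$.

c) This follows from Lemma 7, since the factor $Z^{\alpha/2}$ absorbs the powers of $\log Z$. □

The average cost criterion of [1], [2] follows by a standard comparison with discounting (see, e.g., [23]). The optimality equation assumed below has a solution for every ergodic MDP, and more generally for every weakly communicating one [4].

*Corollary 2:* Consider an MDP as in Section II-A under the average cost criterion, with one-step costs $f\in[0,1]$. Suppose that

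$$\eta^*+g(i)=\min_a\Big\{f(i,a)+\sum_jp^a(i,j)g(j)\Big\},\qquad i\in\mathcal S_1\cup\mathcal S_2,$$

has a solution with $\max g-\min g\le\Lambda$, where $\Lambda$ is known. Let $0<\epsilon<1$ and $Z=M(\Lambda+1)/\epsilon$. For every fixed $\alpha>0$, one can find a policy whose average cost is at most $\eta^*+\epsilon$ from every state, in time $O((M+m^{12})Z^\alpha)$ with probability at least $1-1/Z$.

*Proof:* Set $1-\gamma=\epsilon/(\Lambda+1)$. Sum the optimality equation, with discounting, along a policy that attains its minimum. This shows that the optimal discounted cost is at most $\eta^*/(1-\gamma)+\Lambda$ at every state.

Theorem 2 with accuracy $1/2$ therefore gives a policy whose discounted cost $V$ satisfies $(1-\gamma)V\le(\eta^*+\epsilon)\mathbf1$. Let $P^\infty$ be the Cesàro limit of the powers of its transition matrix. Its average cost vector is $(1-\gamma)P^\infty V$, which obeys the same bound. □

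## V. CONCLUDING REMARKS

Up to the factor $Z^\alpha$, the size of the uncontrolled chain and the number of decisions contribute additively to the cost of solving an MDP. The aggregated transition matrix never has to be known to the final accuracy. Estimates whose accuracy depends only on $m$ suffice, provided that they are taken at the right scales of flow and corrected by accurate residuals.

The result is asymptotic. The constants grow rapidly as $\alpha$ decreases, the exponent $12$ has not been optimized, and no numerical testing is reported. The bound gives no improvement when a constant fraction of the states are controllable, as in the replacement example of [2]. It remains open here whether $Z^\alpha$ can be replaced by a power of $\log Z$, and whether the additive term can be made to depend on the number of controllable states alone.
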